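# Cumulative Losses Are Not Enough for the Multiplayer Adversarial Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential multiplayer adversarial learning under reward asymmetry, where $M$ players with $K$ arms each see private noisy copies of the loss vector. A single learner, or a team with common observations, needs only its cumulative losses to achieve $O(\sqrt T)$ regret. We show that a team with private observations needs more. Every strategy based on cumulative losses has regret $\Omega(\min\{T^{3/4},K^{1/3}T^{2/3}\})$, and every monotone one has regret $\Omega(T^{3/4})$. The exponent $3/4$ is attained. We then give an algorithm, `mHedge-Ckpt`, in which each player also stores $m$ earlier values of her cumulative loss. Its regret is $\tilde O(M^{3/2}T^{1/2+1/(m+4)})$. One stored vector therefore lowers the exponent to $7/10$, and logarithmically many lower it to $1/2$. The guarantee holds path by path, also covers adversarial observation errors, and uses no signalling.

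## 1 Introduction

Adversarial learning with full information requires little memory. Hedge (Freund & Schapire, 1997) keeps one running total per arm and discards the order in which the losses arrived. Following the regularized or perturbed leader does the same. For a single learner this costs nothing in the minimax rate, even when the observations are noisy.

Multiplayer problems add information asymmetry (Chang et al., 2022). The manuscript *The Learnability of the Multiplayer Adversarial Bandit Problem*, cited below as LMAB, introduces a model in which players act in order and see the choices made before theirs. In its algorithms, each player runs Hedge over joint actions and conditions on those choices. With common observations, this algorithm (`mHedge-A`) reproduces Hedge exactly. With private noise (`mHedge-B`), each player substitutes her own totals.

We ask whether totals are still enough in the second case. **Must a member of a team remember when the losses occurred?** We show that she must, although the benchmark depends only on the totals. Further related work is in Appendix A.

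**Our contribution.** We prove a lower bound for all strategies based on totals, including arbitrary time-dependent ones (Theorem 1). For fixed $M$, the best regret of such strategies is:

- $\Theta(T^{3/4})$ among monotone strategies, for every fixed $K\ge2$;
- $\tilde\Theta(T^{3/4})$ without any restriction, when $T^{1/4}\le K\le \mathrm{poly}(T)$.

The upper bounds come from retuning `mHedge-B` (Proposition 8). At its original learning rate that algorithm has linear regret, so the $\tilde O(M^2\sqrt T)$ bound stated in Theorem 8 of LMAB is false (Corollary 5).

We then show that a few stored totals overcome the lower bound (Theorem 9). With $\lceil\log_2T\rceil$ of them, the regret is $\tilde O((M\log K)^{3/2}\sqrt T)$ at every horizon, against an adversary that sees all past private observations.

## 2 Preliminary

**Sequential Play with Reward Asymmetry.** We use Problem B of LMAB. Let $M,K,T\ge2$ and $\mathcal A=[K]^M$. Round $t$ has three steps.

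1. The adversary chooses $\ell_t\in[0,1]^{\mathcal A}$.
2. Players $1,\dots,M$ choose arms in order, each seeing the earlier choices. This gives $\mathbf a_t$.
3. Player $i$ observes $\ell_t+X_t^i$.

Unless stated otherwise, the noise coordinates are fresh, independent, centered and 1-sub-Gaussian. The adversary knows the strategy and all actions and observations from earlier rounds (compare Section 2 and Remark 3 of LMAB). It does not see the current round's coins. Write
$$L_t=\sum_{s\le t}\ell_s,\qquad N^i_t=\sum_{s\le t}X^i_s,\qquad L^i_t=L_t+N_t^i,$$
$$\mathrm{Reg}=\sum_{t}\ell_t(\mathbf a_t)-\min_{\mathbf a}L_T(\mathbf a),\qquad R_T=\mathbb E\,\mathrm{Reg}.$$

**Cumulative Strategies.** A strategy is *cumulative* if, in round $t+1$, player $i$ uses private coins to draw from
$$\pi^i_t(\,\cdot\mid a_1,\dots,a_{i-1},L^i_t),$$
where the maps $\pi_t^i$ are arbitrary and measurable. It is *monotone* if raising player 1's total for a joint action beginning with $r$ never raises her probability of playing $r$. `mHedge-B` is monotone under any learning-rate schedule, as is its perturbed-leader analogue.

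**Notation.** Constants $c,C>0$ are absolute and may change from line to line. For functions $f=(f^1,\dots,f^M)$ on $\mathcal A$, put $|f|=(\sum_i(f^i)^2)^{1/2}$ and $\|f\|_\infty=\max_{\mathbf a}|f|(\mathbf a)$. Noise-free Hedge, $P_t\propto e^{-\eta L_t}$, satisfies (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2)
$$\sum_{t<T}\langle P_t,\ell_{t+1}\rangle-\min L_T\le \frac{M\log K}{\eta}+\frac{\eta T}8.\tag{1}$$

## 3 A Lower Bound for Cumulative Strategies

A cumulative strategy defines a vector field on the space of totals, and its loss is a line integral of that field. If the field is not a gradient, the adversary can drive the totals around a loop and collect regret on every lap. A team's field is a product of factors evaluated at points about $\sqrt T$ apart. We show that it cannot be close to a gradient for all such offsets.

**Theorem 1 (Vortex Adversary Theorem).** *Let the noise be standard Gaussian and let $T$ exceed an absolute constant. For every cumulative strategy, some adversary forces*
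$$R_T\ge c\min\{T^{3/4},K^{1/3}T^{2/3}\}.$$
*If the strategy is monotone, some adversary forces $R_T\ge cT^{3/4}$.*

Fix a cumulative strategy, and let $R$ be its worst-case expected regret. Let $\mathcal T$ be the set of integers in $[T/2,T)$, and write $\operatorname{avg}_t$ for the average over $\mathcal T$.

**The losses.** A *configuration* is $Z=(z_1,\dots,z_{K-1})$, with rows $z_r=(u_r,v_r)\in\mathbb R^2$. It assigns scores to the following *live* joint actions.

| Live action | Score |
|---|---|
| $(r,1,1,\dots,1)$, $r<K$ | $u_r+v_r$ |
| $(r,2,1,\dots,1)$, $r<K$ | $u_r$ |
| $(K,1,\dots,1)$ | $0$ |

Let $\Phi_0(Z)$ be the smallest score. For a single row, write $\Phi_0(u,v)=\min\{0,u,u+v\}$.

The adversary follows a path $0=Z_0,Z_1,\dots,Z_T$, moving each row by at most $1/3$ per step. In round $t+1$, a live action has loss $1/2$ plus its score in $Z_{t+1}-Z_t$. Every other action has loss 1. Thus $L_t$ is determined by $(t,Z_t)$.

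When $Z_t=Z$, let $\mathsf p_{t,r}(Z)$ be the probability that player 1 plays $r$. Let $\mathsf q_{t,r}(Z)$ be the probability that player 2 answers $r$ with arm 1. These are random through $N_t^1$ and $N_t^2$, respectively. Put $\mathsf P_{t,r}=\mathsf p_{t,r}\cdot(1,\mathsf q_{t,r})$. Since actions that are not live have maximal loss,
$$R\ge\mathbb E\Big[\sum_{t<T}\sum_r\langle\mathsf P_{t,r}(Z_t),z_{t+1,r}-z_{t,r}\rangle-\Phi_0(Z_T)\Big].\tag{2}$$
Define
$$\Gamma_t(Y;Z)=\sum_r\langle\mathsf P_{t,r}(Y),z_r\rangle-\Phi_0(Z).$$
This is nonnegative, because the sum is an average of scores in $Z$.

Our first lemma says that a strategy with low regret usually follows a clear leader.

**Lemma 2.** *Suppose all rows of $Y$ and $Z$ have norm at most $T/30$, and one live action has minimal score in both. Then*
$$\operatorname{avg}_t\int_0^1\mathbb E\,\Gamma_t(Y+\theta Z;Z)\,d\theta\le2R.$$

**Proof:** Let $n=\lceil T/10\rceil$. Take $n$ steps of $Y/n$, then one step of $\vartheta Z/n$ with $\vartheta$ uniform on $[0,1]$. Wait until a uniformly random integer time $\tau\in[T/2-n,T)$. Then take $n$ steps of $Z/n$, or as many as time permits.

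The function $\Phi_0$ is additive along this path, so (2) is a sum of nonnegative terms, one per step. For $t\in\mathcal T$ and $0\le k<n$, we have $\mathbb P(\tau=t-k)\ge1/(2|\mathcal T|)$. Hence
$$R\ge\frac12\operatorname{avg}_t\frac1n\sum_{k<n}\mathbb E\,\Gamma_t\Big(Y+\frac{k+\vartheta}nZ;Z\Big).\qquad\square$$

**Circulation.** Choose $\rho\ge\sqrt T$ and $U\ge4$ with $5U\rho\le T/30$. Select a row $r$, and *park* the other rows at fixed points with positive scores and norm at most $5U\rho$. Write $\mathsf p_t(z),\mathsf q_t(z),\mathsf P_t(z)$ for the values in row $r$ when $z_r=\rho z$. Define
$$S=(-5,5)^2,\qquad B=(-5,4U)\times(-5,5),$$
$$B_1=[4,3U]\times[-3,3],\qquad B_2=[2U,3U]\times[-2,2].$$
For a vector field $F$ on an open rectangle $\Omega$, put
$$\operatorname{circ}_\Omega F=\sup\Big\{\int_\Omega\langle F,b\rangle:\ b\in C_c^\infty(\Omega;\mathbb R^2),\ \operatorname{div}b=0,\ |b|\le1\Big\}.$$
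With $t_1=\lfloor T/4\rfloor$, the adversary will read a single number from the history:
$$\omega=N^1_{t_1}(r,1,\dots,1)/\sqrt{t_1}\sim\mathcal N(0,1).$$

**Lemma 3.** *For $\Omega\in\{S,B\}$ and measurable $w:\mathbb R\to[-1,1]$,*
$$\operatorname{avg}_t\operatorname{circ}_\Omega\mathbb E[w(\omega)\mathsf P_t]\le CU\,\frac{R+\sqrt T}{T}.$$

**Proof:** Fix an admissible field $b_t$ for each $t\in\mathcal T$. The Vortex Adversary draws $z$ uniformly from $\Omega$ and walks straight to the corresponding configuration before time $T/2$. It then draws a sign $\varsigma$ with $\mathbb E[\varsigma\mid\omega]=w(\omega)$. At each $t\in\mathcal T$, it moves $z$ by the flow $\varphi_s$ of $b_t$ for time $s=\varsigma/(3\rho)$.

These flows preserve area. So, given $\varsigma$, the current point is always uniform on $\Omega$ and independent of the noise. The initial walk contributes to (2) at least the value of $\Phi_0$ at its endpoint. In expectation this cancels $\Phi_0(Z_T)$.

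Let $F_t^\pm=\mathbb E[\mathbf 1_{\varsigma=\pm1}\mathsf P_t]$. Moving $z$ shifts only two coordinates of the totals. The noise after time $t_1$ is Gaussian, is independent of $\varsigma$, and has variance at least $T/4$ per coordinate. Therefore $F_t^\pm$ is $C\rho/\sqrt T$-Lipschitz. By area preservation, step $t$ contributes
$$\frac\rho{|\Omega|}\sum_\pm\int_0^{\pm1/(3\rho)}\!\int_\Omega\langle F_t^\pm(\varphi_{-s}z),b_t(z)\rangle\,dz\,ds
=\frac1{3|\Omega|}\int_\Omega\langle F_t^+-F_t^-,b_t\rangle+O(T^{-1/2}).$$
Here $F_t^+-F_t^-=\mathbb E[w(\omega)\mathsf P_t]$ and $|\Omega|\le CU$. Sum over $t$ and optimize the fields $b_t$. $\square$

The next lemma contains the obstruction. A field $p\cdot(1,q)$ that follows the leader cannot stay close to a gradient when its first factor alone is shifted. The subscripts $u,v$ denote partial derivatives.

**Lemma 4.** *There is an absolute $\gamma>0$ with the following property. Let $p,q:\mathbb R^2\to[0,1]$ be smooth, let $0<\sigma\le1$, and suppose $|p_v|\le2/\sigma$. Put $P=p\cdot(1,q)$ and*
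$$A_1=\int_S|P-\nabla\Phi_0|,\qquad A_2=\int_{B_1}p,\qquad A_3=\frac1U\int_{B_2}|p_v|.$$
*If $A_1+A_2+A_3\le\gamma$, then*
$$\operatorname{circ}_SP+\operatorname{circ}_B\big(\sigma p_v\cdot(1,q)\big)\ge\gamma\sigma.$$

**Proof:** We may assume $\operatorname{circ}_SP<\gamma\sigma$. We first construct a Lipschitz potential for $P$.

By the Hahn–Banach and Riesz theorems, there is a vector measure $\nu$ of total variation at most $\gamma\sigma$ such that $P-\nu$ annihilates all divergence-free test fields on $S$. Thus $P-\nu$ is curl-free. Mollifying it at a small scale gives a smooth $\Psi$ on $S'=(-4,4)^2$ with $\int_{S'}|\nabla\Psi-P|\le2\gamma\sigma$.

We use Lipschitz truncation (Friesecke et al., 2002, Proposition A.1, with exponent 1 and threshold 3). It states that for every $\Psi\in W^{1,1}(S')$ there is $\Phi$ with
$$|\nabla\Phi|\le C,\qquad\int_{S'}|\nabla\Phi-\nabla\Psi|\le C\int_{\{|\nabla\Psi|>3\}}|\nabla\Psi|.$$
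On the last domain of integration, $|\nabla\Psi|\le2|\nabla\Psi-P|$, because $|P|\le\sqrt2$. Hence
$$\int_{S'}|\nabla\Phi-P|\le C\gamma\sigma,\qquad\int_{S'}|\nabla\Phi-\nabla\Phi_0|\le C\gamma.\tag{3}$$
After adding a constant to $\Phi$, Poincaré's inequality gives $\int_{S'}|\Phi-\Phi_0|\le C\gamma$. Both functions are Lipschitz, so $|\Phi-\Phi_0|\le C\gamma^{1/3}<1$ on $S'$.

We now build a test flow that follows the level curves of $\Phi$. Fix three functions with values in $[0,1]$:

- a smooth $f$ equal to 0 on $(-\infty,-2]$ and to 1 on $[-1,\infty)$;
- a function $\chi\in C_c^\infty(-2,2)$ with $\chi(0)=1$;
- a function $\zeta$ equal to 1 up to $2U$, equal to 0 from $3U$ on, and linear in between.

On $S'\cap\{|v|\le2\}$, the function $h=f(\Phi)$ equals 0 for $u\le-3$ and 1 for $u\ge2$. Extend it by these values to the strip $|v|\le2$. Then $\psi=\chi(v)\zeta(u)h$ is $C$-Lipschitz and compactly supported in $B$. Pairing $p_v\cdot(1,q)$ with the divergence-free field $(\psi_v,-\psi_u)$ gives
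$$I=\int p_v\chi'\zeta h+\int p_v\chi\zeta\,(h_v-qh_u)-\int p_vq\chi\zeta'h.$$

The third integral is at most $A_3$ in absolute value. The second is supported in $S'$. There $|h_v-qh_u|\le C|\nabla\Phi-P|$, since $P$ is orthogonal to $(-q,1)$. By (3) and $|p_v|\le2/\sigma$, the second integral is $O(\gamma)$.

Integration by parts turns the first integral into $-\int p\,\zeta\,\partial_v(\chi'h)$. The part outside $S'$ is $O(A_2)$. Inside $S'$, replace $\Phi$ by $\Phi_0$ and $p$ by $\partial_u\Phi_0=\mathbf 1_{\Phi_0<0}$. This changes the value by $O(\gamma^{1/3})$ and leaves
$$-\int_{S'}\mathbf 1_{\Phi_0<0}\,\partial_v\big(\chi'f(\Phi_0)\big)=-\int_0^4\chi'(-u)\,du=-1.$$
Indeed, for $u<0$ the integral over $v$ vanishes. For $u>0$ it ends at $v=-u$, where $f(\Phi_0)=1$.

Thus $|I|\ge1/2$ for small $\gamma$. Mollifying and normalizing $\psi$ gives $\operatorname{circ}_B(p_v\cdot(1,q))\ge c$, and we take $\gamma\le c$. $\square$

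**Proof of Theorem 1:** Let $\lambda$ be a large absolute constant. Set
$$\rho=\lambda(R+\sqrt T),\qquad\sigma=\frac{\sqrt{t_1}}\rho,\qquad U=\max\Big\{4,\frac{\lambda R}{K\sqrt T}\Big\}.$$
In the monotone case, set $U=4$ instead. We may assume $R\le c'T^{3/4}$ for a small $c'=c'(\lambda)$, since otherwise we are done. Then $5U\rho\le T/30$.

*Choosing the row.* Apply Lemma 2 with the rows of $Y$ independent and uniform on $\rho([U,3U]\times[-2,2])$, and with every row of $Z$ equal to $(\rho U,0)$. Here $\Gamma_t=\rho U\sum_r\mathsf p_{t,r}$. For each $\theta$, every row of $Y+\theta Z$ is uniform on a rectangle that contains $\rho B_2$ and has twice its area. By averaging, there are a row $r$ and parking positions for the others such that
$$\operatorname{avg}_t\frac1U\int_{B_2}\mathbb E\,\mathsf p_t\le\frac{CR}{K\rho U}.\tag{4}$$

*Shifting player 1.* Let $g(\omega)=\sqrt2e^{-\omega^2/2}$, so that $\mathbb Eg=1$ and $|\omega g|\le1$. For each $t\in\mathcal T$, put $p=\mathbb E[g\mathsf p_t]$ and $q=\mathbb E\mathsf q_t$. Both are smooth, being Gaussian convolutions. The variables $v$ and $\omega$ enter player 1's totals only through $v+\sigma\omega$. Gaussian integration by parts therefore gives
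$$\sigma p_v=\mathbb E[(\omega g-g')\mathsf p_t]=2\,\mathbb E[\omega g\,\mathsf p_t].$$
In particular $|p_v|\le(2/\sigma)\mathbb E\mathsf p_t$. Since the two players' noises are independent,
$$P=\mathbb E[g\,\mathsf P_t],\qquad\sigma p_v\cdot(1,q)=2\,\mathbb E[\omega g\,\mathsf P_t].\tag{5}$$

*Bounding $A_1$.* Apply Lemma 2 with $\rho z$ in row $r$ of both $Y$ and $Z$. Here and in the next step, the other rows are parked in $Y$ and zero in $Z$. Integrate over $z\in S$ and substitute $(1+\theta)z$ for $z$. This gives
$$\operatorname{avg}_t\int_S\mathbb E\big[\langle\mathsf P_t(z),z\rangle-\Phi_0(z)\big]\le CR/\rho\le C/\lambda.$$
The bracket is at least $\min\{|u|,|v|,|u+v|\}\,|\mathsf P_t-\nabla\Phi_0|/\sqrt2$. That minimum is below $\lambda^{-1/2}$ only on an area $O(\lambda^{-1/2})$. Hence $\operatorname{avg}_tA_1\le C\lambda^{-1/2}$.

*Bounding $A_2$.* Apply Lemma 2 with $y_r=\rho(4,v)$ and $z_r=\rho(3U,0)$. Integrating over $|v|\le3$ gives $\operatorname{avg}_tA_2\le C/\lambda$.

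*Bounding $A_3$.* In general, (4) gives $\operatorname{avg}_tA_3\le CR/(KU\sqrt T)\le C/\lambda$. In the monotone case,
$$\int_{-2}^2|p_v|\,dv\le p(u,-2)\le\int_{-3}^{-2}p\,dv,$$
so $A_3\le A_2$.

For large $\lambda$, Markov's inequality shows that Lemma 4 applies to at least half of the times in $\mathcal T$. By (5) and Lemma 3, with $w=g/2$ and $w=\omega g$,
$$\gamma\sigma\le CU(R+\sqrt T)/T.\tag{6}$$
Thus $U(R+\sqrt T)^2\ge cT^{3/2}$. If $U=4$, this gives $R\ge cT^{3/4}$. Otherwise it gives $(R+\sqrt T)^3\ge cKT^2$. $\square$

**Corollary 5.** *For $M=K=2$ and standard Gaussian noise, `mHedge-B` with $\eta=\sqrt{M\log K/T}$ has worst-case regret $\Omega(T)$.*

**Proof:** Take $U=4$ and $\rho=\lambda\sqrt T$. In the exponents of the weights, the scores at $z$ are multiplied by $\lambda\sqrt{2\log2}$, while the noise has variance at most $2\log2$. So, as $\lambda\to\infty$, we have $\mathbb E|\mathsf P_t(z)-\nabla\Phi_0(z)|\to0$ for almost every $z$, uniformly in $T$ and $t$.

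By dominated convergence and $A_3\le A_2$, Lemma 4 applies at every $t\in\mathcal T$ for some fixed $\lambda$. Then (6) holds for large $T$, with $\sigma\ge1/(3\lambda)$. $\square$

**Remark 6.** The proof of Theorem 8 in LMAB requires $4M\eta\sqrt{2T\log(TK^M)}\le1$, but at the stated learning rate the left side increases with $T$.

Our lower bounds use very little adaptivity. Each adversary above chooses between at most two loss sequences drawn independently of the noise. Hence Theorem 1 and Corollary 5 also hold for a *fixed* loss sequence if $R_T$ is replaced by $\mathbb E\max\{\mathrm{Reg},0\}$.

## 4 Sequential Action Selection with and without Checkpoints

We first compare the joint action of players who hold slightly different distributions with a common reference.

Let $Q$ be a positive distribution on $\mathcal A$, and let player $i$ hold $Q^i\propto Qe^{n^i}$. If each player samples from her own conditional, the joint action has law
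$$G(\mathbf a)=\prod_iQ^i(a_i\mid a_1,\dots,a_{i-1}).$$
Put $\xi=\log(G/Q)$. In the next lemma, expectations and the norm $\|f\|_2=(\mathbb E|f|^2)^{1/2}$ refer to $Q$.

**Lemma 7.** *There is an absolute $c_0>0$ such that the following hold whenever $\|n\|_\infty\le\varepsilon\le c_0$.*

*(a) $\mathbb E\exp(c_0|\xi|/\varepsilon)\le3$.*

*(b) If $Q$ and $n$ depend smoothly on a parameter, and $g=\dot Q/Q$, then $\|\dot\xi\|_2\le C(\varepsilon\|g\|_2+\|\dot n\|_2)$.*

**Proof:** Let $\mathbb E_i$ condition on the first $i$ arms, and put $\Pi_i=\mathbb E_i-\mathbb E_{i-1}$. Let $Z^i_j=\mathbb E_je^{n^i}$ and $d_i=Z^i_i/Z^i_{i-1}-1$. Then
$$e^\xi=\prod_i(1+d_i),\qquad\mathbb E_{i-1}d_i=0,\qquad|d_i|\le C\varepsilon,\qquad\mathbb E_{i-1}d_i^2\le C\,\mathbb E_{i-1}(n^i)^2.$$

(a) Put $s_i=\mathbb E_{i-1}(n^i)^2$ and $A=\sum_is_i$. We have $\mathbb E_{i-1}\sum_{j\ge i}s_j\le\varepsilon^2$. Summing out the largest index repeatedly, as in Garsia (1973), gives
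$$\mathbb EA^k\le k!\sum_{i_1\le\dots\le i_k}\mathbb E[s_{i_1}\cdots s_{i_k}]\le k!\,\varepsilon^{2k}.$$
Hence $\mathbb Ee^{A/(2\varepsilon^2)}\le2$.

For $\lambda=\pm c_0/\varepsilon$, Taylor's formula gives $\mathbb E_{i-1}(1+d_i)^{2\lambda}\le e^{C\lambda^2s_i}$. Therefore $\mathbb Ee^{2\lambda\xi-C\lambda^2A}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\lambda\xi}\le(\mathbb Ee^{C\lambda^2A})^{1/2}\le\sqrt2$ when $c_0$ is small. Add the bounds for the two signs.

(b) Write $f^*=\max_j\mathbb E_j|f|$, so that $\|f^*\|_2\le2\|f\|_2$ by Doob's inequality. The derivative of $\log Z_i^i$ is
$$y_i=\frac{\mathbb E_i[(e^{n^i}-1)(g-\mathbb E_ig)+e^{n^i}\dot n^i]}{Z_i^i}.$$
Since $|g-\mathbb E_ig|\le2g^*$ and $|n|\le\varepsilon$,
$$\sum_i\|y_i\|_2^2\le C(\varepsilon^2\|g\|_2^2+\|\dot n\|_2^2).\tag{7}$$
From $Z^i_{i-1}=\mathbb E_{i-1}Z_i^i$, the derivative of $\log Z_{i-1}^i$ is $\mathbb E_{i-1}[(1+d_i)(y_i+\Pi_ig)]$. With $\Delta_i=\Pi_i(y_i+g)$, it follows that
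$$\dot\xi=\sum_i\Pi_iy_i-\sum_i\frac{\mathbb E_{i-1}[(e^{n^i}-1)\Delta_i]}{Z^i_{i-1}}.$$
The terms of the first sum are orthogonal, so (7) bounds it. For the second sum we use duality. For every $f\ge0$,
$$\sum_i\mathbb E\big[f\,\mathbb E_{i-1}|n^i\Delta_i|\big]\le\varepsilon\,\mathbb E\Big[f^*\Big(\sum_i\Delta_i^2\Big)^{1/2}\Big]\le2\varepsilon\|f\|_2\Big(\sum_i\|\Delta_i\|_2^2\Big)^{1/2}.$$
Finally, $\sum_i\|\Delta_i\|_2^2\le2\|g\|_2^2+2\sum_i\|y_i\|_2^2$, and (7) completes the proof. $\square$

For sub-Gaussian noise we also use the following bound. A variable $Y$ with variance proxy $v$ satisfies $\mathbb Ee^{Y^2/(4v)}\le\sqrt2$. By independence across players, for $s<t$,
$$\mathbb E\exp\Big(\frac{\|N_t-N_s\|_\infty^2}{4(t-s)}\Big)\le K^M2^{M/2}\le K^{2M}.\tag{8}$$

### 4.1 Without Checkpoints: Retuning `mHedge-B`

**Proposition 8.** *With $\eta=(M\log K)^{1/4}T^{-3/4}$, `mHedge-B` satisfies $R_T\le C(TM\log K)^{3/4}$.*

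**Proof:** Apply Lemma 7(a) with $Q=P_t$ and $n=-\eta N_t$. The total variation distance between the law of play and $P_t$ is $\mathbb E_Q(1-e^\xi)_+\le C\eta\|N_t\|_\infty$. This bound is trivial when $\eta\|N_t\|_\infty>c_0$.

By (8), $\mathbb E\|N_t\|_\infty\le C\sqrt{TM\log K}$. Combining with (1),
$$R_T\le\frac{M\log K}\eta+C\eta T^{3/2}\sqrt{M\log K}.\qquad\square$$

### 4.2 With Checkpoints: `mHedge-Ckpt`

The Vortex Adversary has to keep the Hedge distribution moving. We make that motion profitable for the team. Each player compares her Hedge distribution with a few earlier ones and moves some mass toward the actions that have been rising. The gain from this momentum pays for the players' disagreement.

For $1\le m\le J=\lceil\log_2T\rceil$, put
$$b=\Big\lceil\frac J{m+4}\Big\rceil,\qquad x=2^b,\qquad\mathcal K=\{3b,4b,\dots,(m+2)b\}\cap[0,J).$$
The checkpoint at level $k$ is the time $\tau_k(t)=2^k\lfloor t/2^k\rfloor$. Each player stores at most $m$ old totals. Operations on vectors below are coordinatewise.

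---

**Algorithm 1** `mHedge-Ckpt`

**Input:** $m$ and $D\ge\sqrt T$. Set $\eta=c_1/(mxJD)$, for a small absolute constant $c_1$.

In round $t+1$, player $i$ does the following.

1. Compute $P^i_t\propto\exp(-\eta L_t^i)$.
2. Compute the momentum
$$\mu_t^i=\frac1{4m}\sum_{k\in\mathcal K}\frac{P_t^i-P^i_{\tau_k(t)}}{P_t^i+P^i_{\tau_k(t)}}.$$
3. Set $w_t^i=1+\mu_t^i-\langle P_t^i,\mu_t^i\rangle$ and $Q_t^i=w_t^iP_t^i$.
4. Draw an arm from $Q_t^i$, conditioned on the arms already played in this round.

---

Since $|\mu_t^i|\le1/4$, we have $w_t^i\in[1/2,3/2]$, so $Q_t^i$ is a distribution. Let $G_t$ be the law of the joint action in round $t+1$, given the past. We measure the observation errors by their 2-variation $V$:
$$V^2=\max_{0=t_0<t_1<\dots<t_n=T}\ \sum_j\|N_{t_j}-N_{t_{j-1}}\|_\infty^2.$$

**Theorem 9.** *For all losses and all observation errors with $V\le D$, `mHedge-Ckpt` satisfies*
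$$\sum_{t<T}\langle G_t,\ell_{t+1}\rangle-\min L_T\le C\,m\,T^{1/(m+4)}\,D\,M\log K\,\log T.$$

Pad the game with zero losses and zero errors, so that $T=2^J$. Let $P_t,\mu_t,w_t,Q_t$ be the objects that Algorithm 1 computes from the true losses. Put
$$\varepsilon=\eta D,\qquad\beta=C_1\varepsilon J,\qquad\xi_t=\log(G_t/Q_t),\qquad h_t=w_t\big(e^{[\xi_t]}-1\big),$$
where $[\cdot]$ clips to $[-\beta,\beta]$. We choose $C_1$ large and then $c_1$ small. In particular $|h_t|\le C\beta\le1$. Define
$$d(P,P')^2=\sum_{\mathbf a}\frac{(P(\mathbf a)-P'(\mathbf a))^2}{P(\mathbf a)+P'(\mathbf a)}.$$
The main estimate says that the disagreement $h_t$ changes slowly.

**Lemma 10.** *The functions $n_t^i=\log(Q_t^i/Q_t)$ satisfy $\|n_t\|_\infty\le C\varepsilon$. Moreover, let $[s,s'']$ be a dyadic interval of length at least 2 with midpoint $s'$. Put $d_1=d(P_s,P_{s'})$ and $d_2=d(P_{s'},P_{s''})$. Then*
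$$|\langle h_{s'}-h_s,P_{s''}-P_{s'}\rangle|\le C\beta(d_1^2+d_2^2)+C\eta\|N_{s'}-N_s\|_\infty\,d_2.$$

**Proof:** *Size of $n$.* Suppress the time index. Let $\mathbb E$ and $\|\cdot\|_2$ refer to $P$, whose norm is equivalent to that of $Q$. For a scalar function $f$, write $\widehat f=|f|+\|f\|_2$.

Put $\nu=-\eta N$, so that $\|\nu\|_\infty\le\varepsilon$. Define
$$y^i=\log(P^i/P)=\nu^i-\log\mathbb Ee^{\nu^i},\qquad\delta^i=|y^i|+\frac1{4m}\sum_{k\in\mathcal K}|y^i_{\tau_k}|.$$
Since $|y^i|\le C\widehat{\nu^i}$, we have $\|(\widehat{\delta^i})_i\|_\infty\le C\varepsilon$.

Each summand in $\mu$ equals $\phi(\log(P/P_{\tau_k}))$, where $\phi=\tanh(\cdot/2)$. Hence $|\mu^i-\mu|\le\delta^i$ and $|w^i-w|\le C\widehat{\delta^i}$. The identity $n^i=y^i+\log(w^i/w)$ now gives $\|n\|_\infty\le C\varepsilon$.

*Interpolation.* Levels with $2^k\le s'-s$ contribute no momentum at either $s$ or $s'$, so we drop them. Every other level has the same checkpoint at both times.

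Keep those checkpoints fixed, and move $P$ and $\nu$ linearly from their values at $s$ to their values at $s'$, with parameter $\theta\in[0,1]$. Define $P^i\propto Pe^{\nu^i}$ and all other objects by the same formulas. The preceding bounds hold along this path.

Put $g=\dot P/P$, $g^i=\dot P^i/P^i$, and $r^i=\widehat{\delta^i}\,\widehat g+\widehat{\dot\nu^i}$. Then
$$\mathbb Er^i\le4r^i,\qquad\|r\|_2\le C(\varepsilon\|g\|_2+\|\dot\nu\|_\infty).$$
Since $\mathbb Eg=0$,
$$g^i-g=\dot\nu^i-\mathbb E[(e^{y^i}-1)g+e^{y^i}\dot\nu^i],\qquad\text{so}\qquad|g^i-g|\le Cr^i.$$
Let $\alpha,\alpha^i$ be defined like $\mu,\mu^i$, with $\phi'$ in place of $\phi$. They are bounded, and $|\alpha^i-\alpha|\le\delta^i$. Differentiation gives
$$\dot w=\alpha g-\mathbb E[(\mu+\alpha)g],\qquad\dot w^i=\alpha^ig^i-\mathbb E[e^{y^i}(\mu^i+\alpha^i)g^i].$$
Thus $|\dot w|\le C\widehat g$ and $|\dot w^i-\dot w|\le Cr^i$. It follows that
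$$|\dot n^i|=\big|g^i-g+\dot w^i/w^i-\dot w/w\big|\le Cr^i.$$

Also $\|\dot Q/Q\|_2\le C\|g\|_2$, and $|\dot h|\le C\beta|\dot w|+C|\dot\xi|$ for almost every $\theta$. Lemma 7(b) therefore gives
$$\|\dot h\|_2\le C(\beta\|g\|_2+\|\dot\nu\|_\infty).$$
Because $\|g\|_2\le d_1/\sqrt{\min\{\theta,1-\theta\}}$,
$$\int_0^1\|\dot h\|_2\,d\theta\le C\big(\beta d_1+\eta\|N_{s'}-N_s\|_\infty\big).\tag{9}$$

*Pairing.* Call a joint action *stable* if $P_s/P_{s'}$ and $P_{s''}/P_{s'}$ both lie in $[1/2,2]$ there. On stable actions, $P_{s'}+P_{s''}\le6P$ throughout the interpolation. By Cauchy–Schwarz, they contribute at most $\sqrt6\,d_2$ times the integral in (9).

At any other action,
$$|P_{s''}-P_{s'}|\le3\frac{(P_{s''}-P_{s'})^2}{P_{s''}+P_{s'}}+9\frac{(P_{s'}-P_s)^2}{P_{s'}+P_s}.$$
The first term suffices if $P_{s''}/P_{s'}\notin[1/2,2]$. Otherwise the left side is at most $P_{s'}$, and the second term suffices. Since $|h|\le C\beta$, these actions contribute at most $C\beta(d_1^2+d_2^2)$. $\square$

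**Proof of Theorem 9:** By Lemmas 7(a) and 10, for $C_1$ large,
$$\mathbb E_{Q_t}\big|e^{\xi_t}-e^{[\xi_t]}\big|\le\mathbb E_{Q_t}\big[e^{|\xi_t|}\mathbf 1_{|\xi_t|>\beta}\big]\le3/T.$$
So $G_t-Q_t$ equals $P_th_t$ up to an $\ell_1$ error of $3/T$. The Hedge update satisfies
$$P_{t+1}/P_t=1-\eta\big(\ell_{t+1}-\langle P_t,\ell_{t+1}\rangle\big)+O(\eta^2).$$
Pairing $G_t-P_t$ with the centered loss therefore gives
$$\langle G_t-P_t,\ell_{t+1}\rangle\le-\frac1\eta\langle\mu_t+h_t,P_{t+1}-P_t\rangle+C\eta+\frac3T.\tag{10}$$
Define the motion of Hedge at level $k$, and its total over the checkpoint levels, by
$$\mathcal E_k=\sum_{0\le j<T/2^k}d(P_{j2^k},P_{(j+1)2^k})^2,\qquad\mathcal E=\sum_{k\in\mathcal K}\mathcal E_k.$$

*The gain from momentum.* Let $F(y)=\int_1^y\frac{z-1}{z+1}\,dz$. Then $F(y)\ge\frac{(y-1)^2}{4(y+1)}$ and $F''(y)\le\frac1{2y}$. On a block beginning at time $s$, put $H_t=\langle P_s,F(P_t/P_s)\rangle$. Taylor's formula gives
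$$H_{t+1}-H_t\le\Big\langle\frac{P_t-P_s}{P_t+P_s},P_{t+1}-P_t\Big\rangle+C\eta^2.$$
Moreover $H_s=0$ and $H_t\ge d(P_s,P_t)^2/4$. Summing over rounds, blocks and levels,
$$\sum_t\langle\mu_t,P_{t+1}-P_t\rangle\ge\frac{\mathcal E}{16m}-C\eta^2T.\tag{11}$$

*The cost of disagreement.* Since $h_0=0$, repeated bisection of $[0,T]$ gives the identity
$$\sum_t\langle h_t,P_{t+1}-P_t\rangle=\sum_{[s,s'']}\langle h_{s'}-h_s,P_{s''}-P_{s'}\rangle,$$
where the sum is over dyadic intervals of length at least 2. By Lemma 10, Cauchy–Schwarz at each level, and $V\le D$, its absolute value is at most
$$C\sum_{k<J}\big(\beta\mathcal E_k+\varepsilon\sqrt{\mathcal E_k}\big)\le C\beta\Big(1+\sum_{k<J}\mathcal E_k\Big).$$

The quantity $d$ is within a factor $\sqrt2$ of the Euclidean distance between $\sqrt P$ and $\sqrt{P'}$. Hence $\mathcal E_k\le2\cdot2^{k-j}\mathcal E_j$ for $j\le k$. Also $\mathcal E_0\le C\eta^2T$ and $\mathcal E_k\le2T/2^k$.

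Compare the levels below $3b$ with level 0. Compare each level $k\in[3b,(m+3)b)$ with $b\lfloor k/b\rfloor\in\mathcal K$. Use the bound $2T/2^k$ for the remaining levels. This yields
$$\sum_{k<J}\mathcal E_k\le C\big(x^3\eta^2T+x\mathcal E+Tx^{-(m+3)}\big)\le Cx(1+\mathcal E),$$
because $\eta^2T\le Cx^{-2}$ and $T\le x^{m+4}$. Since $\beta x=C_1c_1/m$, a small $c_1$ ensures
$$\Big|\sum_t\langle h_t,P_{t+1}-P_t\rangle\Big|\le\frac{1+\mathcal E}{16m}.\tag{12}$$

The terms in $\mathcal E$ cancel between (11) and (12). By (1) and (10), the regret is at most $(M\log K+1)/\eta+C\eta T+3$. Substitute $\eta$, and use $x\le CT^{1/(m+4)}$ and $\eta T\le CD$. $\square$

**Corollary 11.** *Under sub-Gaussian noise, take $D=C\sqrt{T(M\log K+\log T)}$. Then*
$$R_T=\tilde O\big((M\log K)^{3/2}\,T^{1/2+1/(m+4)}\big).$$
*For $m=\lceil\log_2T\rceil$,*
$$R_T\le CM\log K\,\sqrt{T(M\log K+\log T)}\,\log^2T.$$

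**Proof:** By (8) and a union bound, with probability at least $1-1/T$,
$$\|N_t-N_s\|_\infty^2\le4(t-s)(2M\log K+3\log T)\qquad\text{for all }s<t.$$
On this event $V\le D$, and Theorem 9 applies. The complement contributes at most 1 to $R_T$. $\square$

**Remark 12.** Theorem 9 allows biased, dependent and adversarial errors. For example, a known corruption budget $\sum_t\|X_t\|_\infty\le W$ implies $V\le W$. With logarithmically many checkpoints, the regret is then $\tilde O(M\log K\,(\sqrt T+W))$.

## 5 Conclusions

Private noise changes what a learner has to remember. Among regret bounds that are polynomial in $M\log K$, the best exponent of $T$ for cumulative strategies is exactly $3/4$. One checkpoint gives $7/10$, and logarithmically many give the optimal exponent $1/2$.

**Practical implications.** Running the same no-regret algorithm at every agent, each on its own measurements, can give the team linear regret. The remedy here is local. It requires no messages, shared coins or record of past actions.

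**Limitations and future work.** For fixed $K$ and nonmonotone cumulative strategies, our bounds leave the exponent between $2/3$ and $3/4$. We do not claim that the exponent for a fixed $m\ge1$, or the dependence on $M$, is optimal. As in LMAB, the feedback is the full noisy loss vector.

## A Additional Related Works

The model and the idea of conditioning on earlier players' arms come from LMAB. Foster et al. (2018) study sufficient statistics for a single online learner. Braverman et al. (2018) show that a strategic opponent can exploit learners driven by totals, although those learners keep their regret guarantees. In our setting the regret rate itself deteriorates.

The link between path independence and potentials is familiar from Abernethy et al. (2013) and Gofer & Mansour (2016). Ahunbay (2024), Soleymani et al. (2026) and Barakat et al. (2026) turn nonzero circulation into regret for specified first-order algorithms. These are the closest precedents for Lemma 3. Here circulation is shown to be unavoidable for a whole class of strategies, because the team's distribution factors across players. The use of one potential to test a parallel field in Lemma 4 follows the div–curl principle (Murat, 1978).

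Geometrically spaced time scales are standard in adaptive learning (Kapralov & Panigrahy, 2011; Daniely et al., 2015). The bisection identity in Theorem 9 is the dyadic form of the argument behind Young integration (Young, 1936). We combine the two so that the gain from momentum cancels the cost of disagreement.

Kanade et al. (2012) study communication among sites that observe different rounds. Bubeck et al. (2020) and Gan (2026) study adversarial bandits with collisions. These works concern other feedback models and do not consider teams restricted to cumulative losses.
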